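# A Short Moment Proof of False Discovery Proportion Consistency on the Aggregation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

TEAM, the aggregation tree method of Pura, Chan and Xie, locates differences between two distributions by testing bins, merging the survivors, and testing again. Their main theorem states that its overall false discovery proportion (FDP) converges to the nominal level. We give a short proof under the original conditions. On every layer, a typical null statistic keeps its marginal tail, up to a factor tending to one, after conditioning on the earlier layers and on all other bins. A single leave-out moment calculation then locates the threshold and gives the mean and variance of the FDP. It also proves the layer-specific false discovery rate (FDR) limit with no condition on signal strength. The accompanying claim that every layer-specific FDP converges without the smoothness condition is false as stated. We give a counterexample and a necessary and sufficient condition.

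**Keywords:** Multiple testing, aggregation tree, false discovery proportion (FDP), step-up procedure, leave-out moments

## 1. Introduction

Given samples from two distributions, one often wants to know where one density exceeds the other. In flow cytometry, for example, such a region marks a small population of cells that respond to a stimulus. Roederer and Hardy (2001) and Antoniadis et al. (2015) compared counts in bins. Duong (2013) compared kernel estimates, and Soriano and Ma (2017) scanned a tree of windows from coarse to fine.

Pura, Chan and Xie (2019), hereafter PCX, proposed TEAM, which works from fine to coarse. Each layer applies a rule of Benjamini and Hochberg (1995) type to merged bins that survived the earlier layers. Their Theorem 3 states that the overall FDP converges to the nominal level. They derive it from their Theorem 2, which concerns single layers. The proof writes each layer-specific FDP as a product of four random ratios and uses six lemmas, four of them proved in a supplement. A later treatment of TEAM is Pura et al. (2023), whose proofs we have not examined. Our comparisons and our counterexample refer to the 2019 paper.

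For one layer with independent uniform null p-values, a simpler route is known. Ferreira and Zwinderman (2006) computed moments of the FDP by leaving out several hypotheses at once. They deduced that the FDP is consistent exactly when the number of rejections diverges. Roquain and Villers (2011) and Ditzhaus and Janssen (2018) gave further moment formulas. These results do not apply to the higher layers of TEAM, where the nodes are chosen from the data and the earlier thresholds make the surviving counts dependent.

Our contribution is a short way around this dependence. We put a deterministic floor under the thresholds. The counts inside a surviving node can then be changed freely below that floor without changing any earlier decision, and this is enough to run the Ferreira–Zwinderman calculation. The resulting moments show in turn that the floor is inactive with probability tending to one. No empirical tail has to be controlled at a random threshold, and no local limit theorem is needed. From PCX we keep two ideas: the balance identity (1), and the use of signal windows of length $2^\ell-1$.

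Section 2 gives the model and Section 3 the procedure. Section 4 states the results, including the correction to PCX's Theorem 2. Section 5 is a brief discussion. All proofs are in Appendix A.

## 2. Model

There are $N_1$ treated observations with density $f_1$ and $N_0$ controls with density $f_0$. The support is cut into consecutive bins $\Omega_1,\dots,\Omega_m$, called *leaves*. As in the proofs of PCX, each leaf holds $n$ pooled observations, so $N=N_0+N_1=mn$. The treated counts are modelled as independent variables $X_j\sim\mathrm{Bin}(n,\theta_j)$, where

$$
\theta_j=\frac{N_1}{w_j}\int_{\Omega_j}f_1,\qquad w_j=\int_{\Omega_j}(N_1f_1+N_0f_0).
$$

With $\theta_0=N_1/N$, these definitions give

$$
\sum_{j=1}^m w_j(\theta_j-\theta_0)=0. \tag{1}
$$

PCX take $w_j=n$ (see the proof of their Proposition 2). We need only $n/2\le w_j\le 2n$.

Leaf $j$ is *null* if $\theta_j\le\theta_0$ and *alternative* otherwise. Let $m_1$ be the number of alternative leaves. We work in standard units:

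$$
v=\theta_0(1-\theta_0),\quad \sigma=\sqrt{nv},\quad Z_j=\frac{X_j-n\theta_0}{\sigma},\quad \mu_j=EZ_j,\quad Z_S=\frac{1}{\sqrt{|S|}}\sum_{j\in S}Z_j .
$$

Write $P_0$ for the law under which every $\theta_j$ equals $\theta_0$. The level $\alpha\in(0,1)$ is fixed, and all limits are as $N\to\infty$.

## 3. TEAM: The Procedure in Standard Units

A *node* on layer $\ell\in\{1,\dots,L\}$ consists of $d_\ell=2^{\ell-1}$ leaves that are consecutive among those not yet rejected. The nodes of layer 1 are the leaves. The unrejected nodes of a layer are paired from left to right to form the next layer, and an unpaired last node is not tested again. A node is null if all its leaves are null.

Let $M_\ell$ be the number of nodes on layer $\ell$, and let $R_\ell(z)$ count those with $Z_S>z$. For a fixed set $S$ of $d_\ell$ leaves with halves $S'$ and $S''$, put

$$
G_\ell(z)=P_0(Z_S>z\mid Z_{S'}\le t,\ Z_{S''}\le t)\quad\text{evaluated at }t=\hat z_{\ell-1}.
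$$

On layer 1 there is no conditioning, and $\hat z_0=\infty$. Call $z$ *feasible* if

$$
M_\ell\,G_\ell(z)\le\alpha\,\{R_\ell(z)\vee1\}.
$$

Rule (3) of PCX takes $\hat z_\ell$ to be the least feasible $z$ in the range

$$
0\le z\le\min\Big\{\bar z_\ell,\ \sqrt2\,\hat z_{\ell-1}-\frac1{\sigma\sqrt{d_\ell}}\Big\}, \tag{2}
$$

with default value $\bar z_\ell$ if there is none. Every node with $Z_S>\hat z_\ell$ is rejected, together with its leaves. Least feasible points are attained because $G_\ell$ and $R_\ell$ are right-continuous step functions.

Here $\bar z_\ell$ is the cap $a_N$ of PCX in standard units. The copy of PCX from which we worked does not display its value. We therefore allow any function of $M_\ell$ with $\sqrt{2\log M_\ell}\le\bar z_\ell\le\infty$. Remark 1 in Appendix A extends the main theorem to lower caps.

Let $U_\ell$ be the number of nodes rejected on layer $\ell$, and let $V_\ell$ be the number of null nodes among them. Define

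$$
\mathrm{FDP}^{(\ell)}=\frac{V_\ell}{U_\ell\vee1},\qquad \mathrm{FDR}^{(\ell)}=E\,\mathrm{FDP}^{(\ell)},\qquad
\mathrm{FDP}^{(1:L)}=\frac{\#\{\text{rejected null leaves}\}}{\#\{\text{rejected leaves}\}\vee1}.
$$

## 4. Theoretical Properties of TEAM

### 4.1. Conditions

An *$\ell$-window* is an interval of $2^\ell-1$ consecutive leaves. Put $\lambda_0=\infty$ and

$$
\lambda_\ell=\Big\{\frac{2\log(m/d_\ell)-2\log\log(m/d_\ell)}{d_\ell}\Big\}^{1/2}.
$$

The conditions of PCX are as follows, with positive constants $r_1,\dots,r_6$.

**C1** We have $m_1\le r_2m^{r_1}$ with $r_1<4(\sqrt2-1)^2v$. Also $N^{r_3}\le n\le N^{r_4}$ with $r_1/(1+r_1)<r_3\le r_4<1/2$.

**C2** The number $L$ is fixed, and $r_5\le\theta_j\le1-r_5$ for every leaf.

**C3** For each $\ell\le L$, there are at least $r_6\log m$ $\ell$-windows whose leaves all satisfy

$$
\lambda_\ell+\Big\{\frac{2r_1\theta_j(1-\theta_j)\log(m/d_\ell)}{v\,d_\ell}\Big\}^{1/2}<\mu_j\le\lambda_{\ell-1}.
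$$

**C4** We have $\max_{2\le j\le m}|\theta_j-\theta_{j-1}|=o\{(\log m/n)^{1/2}\}$.

In PCX's display of C3 the middle term is evaluated at the centre of the window, while their proof uses it at every leaf. The two readings agree for $\ell=1$, which is the only case our main theorem needs. The counterexample satisfies both.

### 4.2. Asymptotic Properties

Set

$$
s=m_1\vee1,\qquad a=\sqrt{2\log m},\qquad b=\sqrt{2\log(m/s)}-1,
$$

and write $(x)_q=x(x-1)\cdots(x-q+1)$. The results rest on one proposition.

**Proposition 1.** *Under C1 and C2, for every $\ell\le L$ and every fixed integer $q\ge1$,*

$$
P(b<\hat z_\ell\le a)\to1,\qquad E\,\frac{(V_\ell)_q}{(U_\ell\vee1)^q}\to\alpha^q .
$$

The cases $q=1$ and $q=2$ describe a single layer.

**Theorem 1.** *Assume C1 and C2, and let $\ell\le L$.*

*(a) $\mathrm{FDR}^{(\ell)}\to\alpha$.*

*(b) $\mathrm{FDP}^{(\ell)}\xrightarrow{P}\alpha$ if and only if $U_\ell\xrightarrow{P}\infty$.*

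*(c) Under C3, both limits in (b) hold in each of the following cases:*

1. *$\ell=1$;*
2. *C4 holds;*
3. *$\log m_1=O(\sqrt{\log m})$;*
4. *C3 holds with the upper bound $\lambda_{\ell-1}$ replaced by $\sqrt{1-r_1}\,\lambda_{\ell-1}$.*

*Cases 1 and 2 use C3 only on the first layer.*

To pass from nodes to leaves, we show that under C4 a node containing both kinds of leaves is unlikely ever to be rejected. This gives the main theorem.

**Theorem 2** (PCX, Theorem 3). *Under C1–C4,*

$$
\mathrm{FDP}^{(1:L)}\xrightarrow{P}\alpha .
$$

*Condition C3 is needed only for $\ell=1$.*

**Corollary 1.** *Under C1–C4, the number of alternative leaves rejected on each layer tends to infinity in probability.*

PCX's Theorem 2 asserts that both $\mathrm{FDR}^{(\ell)}$ and $\mathrm{FDP}^{(\ell)}$ converge to $\alpha$ under C1–C3. Theorem 1(a) proves the first assertion. The second is false without a further condition, because strong signals can lower the first threshold until it captures all the signals intended for the second layer.

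**Proposition 2.** *There are models satisfying C1–C3 with $L=2$ in which $P(\mathrm{FDP}^{(2)}\in\{0,1\})\to1$.*

## 5. Discussion

The proof separates the roles of the conditions. C1 and C2 alone calibrate every layer. C3 serves only to produce many rejections. C4 passes this supply of rejections to the higher layers and keeps rejected nodes away from the boundaries between null and alternative leaves.

The failure in Proposition 2 traces to Lemma 5 of PCX, which asserts that $\hat z_\ell\ge(1-o(1))a$ with probability tending to one. In our example $\hat z_1\le\sqrt{0.95}\,a$. The lower bound $b$ in Proposition 1 takes the number of alternatives into account.

## Appendix A. Proofs of the Main Results

We write "whp" for "with probability tending to one" and $\bar\Phi$ for the standard normal upper tail. When the layer is fixed, $d=d_\ell$. Conditions C1 and C2 are in force, and $N$ is large.

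By (1), $\theta_0\in[r_5,1-r_5]$, so the variances of the $Z_j$ lie between two positive constants. By C1,

$$
m^{r_3}\le n\le m,\qquad r_1<0.7v\le0.175,\qquad 0.9a\le b\le a-1 .
$$

Besides Chebyshev's inequality, we use two classical facts. The first is Cramér's normal approximation (Cramér, 1938; for triangular arrays see Feller, 1943, or Chen et al., 2013). For fixed $\kappa>0$ and $0\le x_k=o(k^{1/6})$,

$$
P\big\{\mathrm{Bin}(k,p)>kp+x\sqrt{kp(1-p)}\big\}=(1+o(1))\,\bar\Phi(x) \tag{A.1}
$$

as $k\to\infty$, uniformly in $p\in[\kappa,1-\kappa]$ and $x\le x_k$. For $x\le0$ this follows from the Berry–Esseen theorem. Since $a=o(n^{1/6})$, it covers every tail below. The second fact is the inequality of Hoeffding (1963). For a fixed set $S$ and $t>0$, it gives

$$
P\{\pm(Z_S-EZ_S)\ge t\}\le e^{-2vt^2}. \tag{A.2}
$$

Call a leaf *flat* if $-1/\log m\le\mu_j\le0$, and call a set of leaves flat if all its members are. By (1),

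$$
\sum_{j\text{ null}}|\mu_j|\le4\sum_{j\text{ alternative}}\mu_j=O(s\sqrt n).
$$

Hence only $O(s\sqrt n\log m)=o(m)$ leaves are not flat.

For a set $S$ of $d$ leaves, define

$$
Q_S=\{Z_j\le b\sqrt{2/d}\ \text{ for all }j\in S\}.
$$

On $Q_S$, every subset of $S$ with at most $d/2$ leaves has statistic at most $b$.

Finally, *floored TEAM* is TEAM with the lower end of the range (2) raised from $0$ to $b$. Its *history* $H$ before layer $\ell$ records the thresholds and the rejected nodes of layers $1,\dots,\ell-1$. The history determines $G_\ell$ and the nodes of layer $\ell$.

We need two lemmas.

**Lemma 1.** *Let $S$ be a fixed set of $d$ null leaves, and let $A\supseteq Q_S$ be an event determined by the counts in $S$. Uniformly in $S$, $A$ and $z\le a$,*

$$
P(Z_S>z\mid A)\le(1+o(1))\,\bar\Phi(z).
$$

*If $S$ is flat, and in particular under $P_0$, the left side equals $(1+o(1))\bar\Phi(z)$.*

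**Lemma 2.** *Let $h$ be a possible history of floored TEAM whose thresholds are all at least $b$, and let $S$ be a node of layer $\ell$ under $h$. Given $H=h$ and the counts outside $S$, the counts in $S$ have their original law conditioned on an event containing $Q_S$.*

**Proof of Lemma 1.** An event that is increasing in the counts of $S$ is at most as likely under $P$ as under $P_0$. Chebyshev's inequality gives $P(Q_S)\to1$. So by (A.1),

$$
P(Z_S>z\mid A)\le P_0(Z_S>z)/P(Q_S)=(1+o(1))\bar\Phi(z).
$$

For the lower bound, the event $\{Z_S>z\}\cap Q_S^c$ is increasing, so

$$
P(Z_S>z\mid A)\ge P(Z_S>z)-P_0(Z_S>z,\ Q_S^c). \tag{A.3}
$$

If $S$ is flat, its total count stochastically dominates $\mathrm{Bin}(dn,\theta_0-\sigma/(n\log m))$. By (A.1), the first term on the right of (A.3) is at least $(1-o(1))\bar\Phi(z')$, where

$$
z'=(z+\sqrt d/\log m)\{1+O(n^{-1/2})\}.
$$

For $|z|\le a$, we have $|z'-z|=O(a^{-2})$, while $\log\bar\Phi$ has derivative $O(a)$. For $z<-a$, both tails are $1-o(1)$. Thus $\bar\Phi(z')\sim\bar\Phi(z)$ uniformly.

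Under $P_0$ and given $Z_S$, each count in $S$ is hypergeometric. Hence $Z_j$ has conditional mean $Z_S/\sqrt d$ and conditional variance at most $1/(4v)$. Since $\sqrt2\,b\ge1.2a$, Chebyshev's inequality gives $P_0(Q_S^c\mid Z_S)=O(a^{-2})$ whenever $Z_S\le1.1a$. The last term of (A.3) is therefore at most

$$
O(a^{-2})\,P_0(Z_S>z)+P_0(Z_S>1.1a)=o\{\bar\Phi(z)\}.\qquad\square
$$

**Proof of Lemma 2.** Fix the counts outside $S$, and let $A$ be the set of counts in $S$ that produce $h$. By independence, the conditional law is the original law conditioned on $A$. Start from a point of $A$ and replace it by any point of $Q_S$. We must show that the history does not change.

Suppose the layers below some $k<\ell$ are unchanged. Then layer $k$ has the same nodes, the same function $G_k$ and the same search range. Each of its nodes is inside $S$ or disjoint from $S$. Those inside $S$ had statistics at most $\hat z_k$, because they survived, and now have statistics at most $b$.

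So $R_k(z)$ does not increase at any $z\ge b$, and $R_k(\hat z_k)$ is unchanged. No point of the search range becomes feasible, and the least feasible point, if there was one, stays feasible. Layer $k$ thus keeps its threshold and its rejections. Induction on $k$ finishes the proof. $\square$

**Proof of Proposition 1.** Put $K=2^{-L-1}m\bar\Phi(b)$. Then $K=o(m)$. Since $me^{-(b+1)^2/2}=s$, we also have $K/s\asymp e^b/b\to\infty$.

We prove by induction on $\ell$ that whp TEAM and floored TEAM agree through layer $\ell$, with $b<\hat z_\ell\le a$ and $U_\ell\le K$. The moment limit is obtained along the way.

Assume the claim for the layers below $\ell$; for $\ell=1$ there is nothing to assume. Fix a history $h$ of floored TEAM whose thresholds and rejection counts satisfy these bounds, and condition on $H=h$. All estimates below are uniform in $h$. Dropping the layer index, we have $M=(1-o(1))m/d\ge m/2^L$, and all but $o(M)$ nodes are flat.

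*a) Null tails.* The conditioning event in the definition of $G$ contains $Q_S$. So Lemma 1 gives $G(z)\sim\bar\Phi(z)$ uniformly in $z\le a$. For $1\le k\le M$, let

$$
t_k=\min\{z\in\mathbb R: MG(z)\le\alpha k\}.
$$

Since $M\bar\Phi(\sqrt{2\log M})\to0$, we have $t_k\le\sqrt{2\log M}\le a$. Also $G(t_k)\le\alpha k/M\le G(t_k-)$, so continuity of $\bar\Phi$ gives $\bar\Phi(t_k)\sim\alpha k/M$ uniformly in $k$. Lemmas 1 and 2 now give, for every null node $S$,

$$
\frac1k\,P(Z_S>t_k\mid X_j,\ j\notin S)\le(1+o(1))\frac\alpha M, \tag{A.4}
$$

with asymptotic equality when $S$ is flat.

*b) Moments.* Let $\tilde z$ be the least feasible real number, with no restriction on the range. Let $\tilde U$ and $\tilde V$ count the nodes and the null nodes above it. With $u=\tilde U\vee1$, we have $\tilde z=t_u$. Indeed, feasibility of $\tilde z$ gives $t_u\le\tilde z$, so $R(t_u)\vee1\ge u$ and $t_u$ is itself feasible.

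We now use the leave-out device of Ferreira and Zwinderman (2006). For a set $T$ of $q$ null nodes, replace their statistics by $+\infty$ and apply the same unrestricted rule. Let $u_T$ be the number of rejections, so that the threshold is $t_{u_T}$.

The replacement does not change $R(z)$ for $z<\min_{S\in T}Z_S$. If either of the two thresholds lies below this minimum, then the thresholds agree and so do the rejection counts. Hence

$$
\prod_{S\in T}\frac{I(Z_S>\tilde z)}{\tilde U\vee1}=\prod_{S\in T}\frac{I(Z_S>t_{u_T})}{u_T}.
$$

The number $u_T$ depends only on counts outside the nodes of $T$. Apply (A.4) to one factor at a time. The expectation of the product is at most $(1+o(1))(\alpha/M)^q$, with asymptotic equality if all nodes of $T$ are flat.

There are at most $M^q$ ordered $q$-tuples of distinct null nodes, and $(1-o(1))M^q$ of them are flat. Summing over the tuples gives

$$
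E\,\frac{(\tilde V)_q}{(\tilde U\vee1)^q}\to\alpha^q. \tag{A.5}
$$

*c) The threshold.* Always $\tilde V\ge\tilde U-s$. On $\{\tilde U>K\}$, the ratio in (A.5) is therefore at least $\{1-(s+q)/K\}^q=1-o(1)$. So $P(\tilde U>K)\le\alpha^q+o(1)$ for every fixed $q$, and $\tilde U\le K$ whp.

On that event,

$$
G(\tilde z)\le K/M\le\bar\Phi(b)/2<G(b),
$$

so $\tilde z>b$. Also $\tilde z\le\sqrt{2\log M}\le a$. This places $\tilde z$ in the range (2), because $\bar z_\ell\ge\sqrt{2\log M}$ and $\sqrt2\,\hat z_{\ell-1}\ge1.2a$.

Thus, when the two procedures share the history $h$, both use the threshold $\tilde z$, and $(U_\ell,V_\ell)=(\tilde U,\tilde V)$. Averaging over $h$ completes the induction. The ratio in (A.5) lies in $[0,1]$, so the exceptional events do not affect its limit. $\square$

**Proof of Theorem 1.** Part (a) is Proposition 1 with $q=1$. Write $F=\mathrm{FDP}^{(\ell)}$. Since $V_\ell^2=(V_\ell)_2+V_\ell$, the cases $q=1,2$ give

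$$
E(F-\alpha)^2=E\,\frac{F}{U_\ell\vee1}+o(1).
$$

If $U_\ell\xrightarrow{P}\infty$, the right side tends to zero. Conversely, if $F\xrightarrow{P}\alpha$, the identity gives $\alpha E\{1/(U_\ell\vee1)\}\to0$. This proves (b).

For (c), put $J_1=(a,\infty)$ and $J_\ell=(a/\sqrt d,\ b\sqrt{2/d}\,]$ for $\ell\ge2$. We first show that the following condition implies $U_\ell\xrightarrow{P}\infty$.

> **(W)** There is a diverging number of disjoint $\ell$-windows in which every $\mu_j$ is within a fixed distance of $J_\ell$.

Call such a window *successful* if all its $Z_j$ lie in $J_\ell$. The length of $J_\ell$ diverges, so by (A.1) each $Z_j$ lies in $J_\ell$ with probability bounded away from zero. By independence, whp at least a fixed positive fraction of the windows are successful.

Suppose all thresholds lie in $(b,a]$, which holds whp. A node inside a successful window has statistic at most $b$ on layers below $\ell$, so it survives. Any $2k+1$ consecutive survivors contain $k$ complete pairs. The window therefore contains $2^\ell-1$ consecutive nodes on layer 1, then $2^{\ell-1}-1$ on layer 2, and so on down to one node on layer $\ell$. That node has statistic above $a$ and is rejected. So $U_\ell$ is at least the number of successful windows.

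It remains to verify (W). The windows in C3 include at least $2^{-\ell}r_6\log m$ disjoint ones, and their means exceed $\lambda_\ell=a/\sqrt d-o(1)$. This settles case 1.

For $\ell\ge2$, we have $\lambda_{\ell-1}\le a\sqrt{2/d}$. In case 3, $a\le b+O(1)$. In case 4, we use $\sqrt{1-r_1}\,a\le b+O(1)$, which follows from C1. Either way the means are at most $b\sqrt{2/d}+O(1)$, so (W) holds.

In case 2, let $\ell\ge2$. Some leaf has $\mu_j\le0$, and by C3 on the first layer some leaf has $\mu_j>a-1$. Between them the means must cross the interval $(a/\sqrt d,\ 1.2a/\sqrt d\,]\subseteq J_\ell$. By C4 they move in steps of size $o(a)$. They therefore stay in this interval for a diverging number of consecutive leaves, which gives (W). $\square$

**Proof of Theorem 2 and Corollary 1.** Let $B$ be the set of $j$ for which exactly one of the leaves $j$ and $j+1$ is null. Then $|B|\le2m_1$. By C4, the leaves within distance $2^L$ of $B$ have $\mu_j=o(a)$ uniformly.

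There are $O(m^{r_1})$ intervals $D$ consisting of at most $2^L$ such leaves. For each of them, (A.2) with $t=a/2$ gives $P(Z_D>b)\le m^{-v}$. Since $r_1<0.7v$, whp all these intervals have $Z_D\le b$. We work on this event and on the event that all thresholds exceed $b$.

We claim that after layer $\ell$, no leaf within distance $2^L-2^\ell$ of $B$ has been rejected. This is trivial for $\ell=0$. Suppose it holds for $\ell-1$, and let $i$ be within distance $2^L-2^\ell$ of $B$. Every leaf within distance $2^{\ell-1}$ of $i$ is still unrejected at the start of layer $\ell$. A node containing $i$ therefore has no gaps. It is one of the intervals $D$ and is not rejected. This proves the claim, so no leaf of $B$ is ever rejected.

A node containing both null and alternative leaves has a point of $B$ between its first and last leaves, inclusive. That point is unrejected, so it belongs to the node. Such a node is therefore never rejected. Hence, whp,

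$$
\mathrm{FDP}^{(1:L)}=\frac{\sum_\ell d_\ell V_\ell}{\sum_\ell d_\ell U_\ell}.
$$

This is a weighted average of the $L$ layer-specific proportions, each of which tends to $\alpha$ by Theorem 1(c). Theorem 2 follows. On the same event, layer $\ell$ rejects $d_\ell(U_\ell-V_\ell)=(1-\alpha+o_P(1))\,d_\ell U_\ell$ alternative leaves, which proves the corollary. $\square$

**Proof of Proposition 2.** Take $n$ even, $m=n^2$ and $\theta_0=1/2$. Assign the leaves as follows.

- Give $\lceil m^{1/10}\rceil$ leaves the value $\theta_j=3/4$.
- Give a separate run of $\lceil\log m\rceil+2$ leaves the mean $\mu_j=\lambda_1$.
- For each of these alternative leaves, give one further leaf the value $1-\theta_j$.
- Give all remaining leaves the value $1/2$.

These parameters arise, with $w_j=n$, from the densities equal to $f_1=2\theta_j$ and $f_0=2(1-\theta_j)$ on the $j$th of $m$ equal subintervals of $[0,1]$.

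Conditions C1 and C2 hold with $r_1=1/10$, $r_2=2$, $r_3=r_4=1/3$ and $r_5=1/4$. Take $r_6=1$. The first group has $\mu_j=\sqrt n/2$ and gives C3 for $\ell=1$. The run gives C3 for $\ell=2$, because the lower bound there is

$$
(1+o(1))\,\frac{1+\sqrt{0.1}}{\sqrt2}\,a<0.94a<\lambda_1 .
$$

Let $z^*=\sqrt{1.9\log m}$, so that $\lambda_1-z^*\ge0.02a$. By (A.2), the probability that some alternative leaf has $Z_j\le z^*$ is

$$
O(m^{1/10}e^{-cn}+m^{-c}\log m)=o(1)
$$

for some $c>0$. Outside this event $R_1(z^*)\ge m^{1/10}$, whereas $mG_1(z^*)\le m^{1/20}$ by (A.1). So $z^*$ is feasible, $\hat z_1\le z^*$, and layer 1 rejects every alternative leaf. All nodes of layer 2 are then null, and $\mathrm{FDP}^{(2)}\in\{0,1\}$. $\square$

In this example Theorem 1(a) gives $P(\mathrm{FDP}^{(2)}=1)\to\alpha$. No convention for $0/0$ can therefore restore consistency.

**Remark 1 (lower caps).** Theorem 2 and Proposition 2 remain true if we assume only

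$$
\bar z_\ell\ge(2\log M_\ell-2\log\log M_\ell)^{1/2},
$$

which is the level appearing in PCX's Lemma 5. The proof of Proposition 2 is unchanged.

In step c) of the proof of Proposition 1, both procedures now use the threshold $\min(\tilde z,\bar z_\ell)$. This still lies in $(b,a]$, since $\bar z_\ell\ge a-o(1)$. If $\bar z_\ell<\tilde z$, then $\bar z_\ell$ is not feasible, so $U_\ell<MG(\bar z_\ell)/\alpha=O(a)=o(K)$. The induction thus goes through, and the proof of Theorem 1 applies to $(\tilde U,\tilde V)$.

Under C1–C4 it follows that $V_\ell-\alpha U_\ell=o_P(U_\ell)+O_P(a)$ on every layer. The successful windows of the first layer give $U_1\ge ca^2$ whp for some $c>0$, so the terms $O_P(a)$ are negligible in the overall proportion. The rest of the proof of Theorem 2 uses only that the thresholds exceed $b$.
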